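\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{Distribution-Constrained Optimal Stopping\\ with Finitely Many Atoms: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Bayraktar and Miller on optimal stopping of a Brownian motion, where the payoff is a Lipschitz function of the stopped position and the stopping time must have a given law with finitely many atoms in $(0,\infty)$. The theorem converts this problem into a finite sequence of state-constrained control problems. We show that, at each stage, the stopping problem and the control problem are both uniformly close to one deterministic allocation problem. The comparison rests on conditioning on events of positive probability, Jensen's inequality, and It\^o's representation theorem. It needs no measurable selection, no auxiliary randomization, and no continuity estimate with respect to the prescribed law.
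\end{abstract}

\section{Introduction}

This paper concerns optimal stopping of a Brownian motion when the law of the stopping time is prescribed. For a Lipschitz payoff of the stopped position and a law with finitely many atoms in $(0,\infty)$, Bayraktar and Miller \cite[Theorem~1]{BM} showed that the value is given by a backward sequence of stochastic control problems. The controlled state is the conditional law of the stopping time, a martingale confined to a simplex (compare \cite{CK}). K\"allblad \cite{K} later proved a dynamic programming principle for general laws and path-dependent payoffs. For particular classes of payoffs, optimal stopping times have been identified as hitting times of barriers (e.g.\ \cite{BEES,DH,DZ}).

The difficulty lies in pasting nearly optimal stopping times together. The conditional law takes a continuum of values, and a stopping time chosen for one of them is inadmissible for all the others. We know of three earlier ways around this. The proof in \cite{BM} establishes continuity of the value in the law, moves the conditional law onto a finite mesh using barycentric weights and a Brownian bridge, and removes a terminal constraint with a second bridge construction. The main proof in \cite{K} passes to a weak formulation on a space of measure-valued paths and applies measurable selection. The preprint of \cite{K} also has an alternative proof, which assumes continuity of the value and uses ideas from optimal transport.

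Here we average the conditional law instead of approximating it. We cut the range of the next Brownian increment into intervals of length $\epsilon$ and record only the law of the stopping time given each interval. This preserves the constraint exactly and leaves countably many continuation problems. Choosing these laws is a deterministic allocation problem. If the payoff is $L$-Lipschitz, its value is within $L\epsilon$ of the stopping value, which is therefore concave in the law. By Jensen's inequality, its value is also within $L\epsilon$ of the control value. Letting $\epsilon\to0$ proves the theorem, under the same hypotheses as in \cite{BM}.

The contribution is this way of organizing the proof, and its ingredients have precedents. Pasting over a countable cover of the state space comes from weak dynamic programming \cite{BT,BN} and is used in \cite{BM}. Distributing a constraint among successor states is familiar in discrete-time constrained control (e.g.\ \cite{PM,CCD}). Splitting an atomless cell in prescribed proportions is the classical way to eliminate randomization (e.g.\ \cite{DWW} and \cite[Proposition~2.7]{L}). The induction by which we obtain concavity is that of \cite[Proposition~3]{BM}. There it is run as a consequence of the theorem, whereas we run it on the allocation problem and deduce the theorem. We use no result of \cite{BM} or \cite{K}, and we do not treat general laws or the associated HJB equations.

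The rest of the paper has the following plan. In Section~\ref{Section:Main} we compare the allocation problem with the stopping problem (Lemma~\ref{Lem:DPP}) and with the control problem (Lemma~\ref{Lem:Averaging}), and we conclude with Theorem~\ref{Thm:Main}. Section~\ref{Section:Application} records a consequence for other filtrations. Appendix~\ref{Appendix:Jensen} verifies two standard facts about concave functions.

\section{Main Results}\label{Section:Main}

\subsection{Problem formulation}

We adopt the setting of \cite{BM}. Let $W$ be a standard Brownian motion with augmented natural filtration $\mathbb{F}=\{\mathcal{F}_t\}_{t\geq0}$, and let $f:\R\to\R$ be Lipschitz with constant $L$. Fix times $0=t_0<t_1<\cdots<t_r$ and put
\[
X^{t,x}_u:=x+W_u-W_t,\qquad \xi_k:=W_{t_k}-W_{t_{k-1}}.
\]
Let $\Delta_k$ be the set of probability vectors $y\in\R^r$ with $y_1=\cdots=y_{k-1}=0$, and let $e_k$ be the $k$th unit vector. We write $\tau\sim y$ if $\P[\tau=t_\ell]=y_\ell$ for every $\ell$. Let $\mathcal{T}$ be the set of finite $\mathbb{F}$-stopping times and $\mathcal{T}_t$ the subset of those independent of $\mathcal{F}_t$. Given $x_0\in\R$ and $p\in\Delta_1$, the problem is to find
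\[
v^\star:=\sup\left\{\E\big[f(X^{0,x_0}_\tau)\big] : \tau\in\mathcal{T},\ \tau\sim p\right\}.
\]

\begin{defn}
For $k\in\{1,\ldots,r\}$ and $(x,y)\in\R\times\Delta_k$, let
\[
v_k(x,y):=\sup\left\{\E\big[f(X^{t_{k-1},x}_\tau)\big] : \tau\in\mathcal{T}_{t_{k-1}},\ \tau\sim y\right\}.
\]
For $k<r$ and $y\neq e_k$, let $P_k(y):=(1-y_k)^{-1}(0,\ldots,0,y_{k+1},\ldots,y_r)\in\Delta_{k+1}$, and set
\[
g_k(x,y):=y_kf(x)+(1-y_k)\,v_{k+1}(x,P_k(y)),\qquad g_k(x,e_k):=f(x).
\]
\end{defn}

Throughout, a term carrying a zero weight is read as zero, even if its other factor is undefined.

Let $\mathcal{A}_t$ be the set of progressively measurable, square-integrable, $\R^r$-valued processes independent of $\mathcal{F}_t$, and put $Y^{t,y,\alpha}_u:=y+\int_t^u\alpha_s\,dW_s$. For $k<r$, the control problem is
\begin{equation}\label{Eqn:Control}
\begin{array}{rcl}
U_k(x,y):= & \sup\limits_{\alpha\in\mathcal{A}_{t_{k-1}}} & \E\left[g_k\big(X^{t_{k-1},x}_{t_k},Y^{t_{k-1},y,\alpha}_{t_k}\big)\right]\\[2mm]
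& \text{s.t.} & Y^{t_{k-1},y,\alpha}_u\in\Delta_k\text{ for all }u\geq t_{k-1}\text{, almost surely.}
\end{array}
\end{equation}
We will check that $g_k$ is Borel before using this expectation. The aim is to prove $v_k=U_k$.

\subsection{Reduction to an allocation problem}

We place $v_k$ between the value over a smaller class of stopping times, which are easy to paste, and the value over a larger class, which is stable under conditioning.

Let $\mathcal{S}_k$ consist of the times $\tau$ with values in $\{t_k,\ldots,t_r\}$ such that $\{\tau=t_\ell\}\in\sigma(\xi_k,\ldots,\xi_\ell)$ for each $\ell\geq k$. For $(x,y)\in\R\times\Delta_k$, define
\begin{align*}
\underline{v}_k(x,y)&:=\sup\left\{\E\big[f(X^{t_{k-1},x}_\tau)\big] : \tau\in\mathcal{S}_k,\ \tau\sim y\right\},\\
\overline{v}_k(x,y)&:=\sup\left\{\E\big[f(X^{t_{k-1},x}_\tau)\mid D\big] : \tau\in\mathcal{T},\ D\in\mathcal{F}_{t_{k-1}},\ \P[D]>0,\ \tau\sim y\text{ given }D\right\}.
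\end{align*}
Since $\mathcal{S}_k\subset\mathcal{T}_{t_{k-1}}$ and $D=\Omega$ is allowed, $\underline{v}_k\leq v_k\leq\overline{v}_k$. None of the suprema is over an empty set: $\xi_k$ is atomless, so some function of $\xi_k$ alone lies in $\mathcal{S}_k$ and has law $y$.

When $\tau\in\{t_k,\ldots,t_r\}$ we have $|f(X^{t_{k-1},x}_\tau)-f(x)|\leq L\sum_{\ell\geq k}|\xi_\ell|$, and this bound is independent of $\mathcal{F}_{t_{k-1}}$. Hence all three values lie within $C:=L\sum_{\ell=1}^r\E|\xi_\ell|$ of $f(x)$. They are also $L$-Lipschitz in $x$, being suprema of $L$-Lipschitz functions. It follows that
\begin{equation}\label{Eqn:Bounds}
|g_k(x,y)-f(x)|\leq C,\qquad |g_k(x,y)-g_k(x',y)|\leq L|x-x'|.
\end{equation}

\begin{defn}
Fix $k<r$, $(x,y)\in\R\times\Delta_k$ and $\epsilon>0$. For $i\in\mathbb{Z}$, let
\[
A_i:=\{i\epsilon\leq\xi_k<(i+1)\epsilon\},\qquad q_i:=\P[A_i]>0,\qquad x_i:=x+i\epsilon.
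\]
An \emph{allocation} of $y$ is a family $(z^i)_{i\in\mathbb{Z}}$ in $\Delta_k$ with $\sum_iq_iz^i=y$. We set
\[
V^\epsilon_k(x,y):=\sup\Big\{\sum_i q_i\,g_k(x_i,z^i) : (z^i)\text{ is an allocation of }y\Big\}.
\]
\end{defn}

The constant family $z^i=y$ is an allocation. By \eqref{Eqn:Bounds}, the series converge absolutely and $V_k^\epsilon$ is finite. The next lemma involves no regularity in $y$, not even measurability.

\begin{lem}[Dynamic Programming]\label{Lem:DPP}
We have $\underline{v}_k=v_k=\overline{v}_k$ for every $k\in\{1,\ldots,r\}$. If $k<r$, then $|v_k-V^\epsilon_k|\leq L\epsilon$ on $\R\times\Delta_k$ for every $\epsilon>0$.
\end{lem}

\begin{proof}
For $k=r$, all three values equal $\E[f(x+\xi_r)]$. Let $k<r$, assume $\underline{v}_{k+1}=v_{k+1}=\overline{v}_{k+1}$, and fix $x$, $y$ and $\epsilon$.

\medskip\noindent\textit{Step 1:} Let $(\tau,D)$ be admissible for $\overline{v}_k(x,y)$. Let $z^i\in\Delta_k$ be the law of $\tau$ given $D\cap A_i$, and put
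\[
D_i:=D\cap A_i\cap\{\tau>t_k\}\in\mathcal{F}_{t_k}.
\]
Since $A_i$ is independent of $D$, we have $\P[A_i\mid D]=q_i$, so $(z^i)$ is an allocation of $y$. On $D\cap A_i$, the positions $X^{t_{k-1},x}_\tau$ and $X^{t_k,x_i}_\tau$ differ by $\xi_k-i\epsilon\in[0,\epsilon)$. Splitting $D\cap A_i$ according to whether $\tau=t_k$ or $\tau>t_k$ therefore gives
\begin{equation}\label{Eqn:Split}
\left|\,\E\big[f(X^{t_{k-1},x}_\tau)\mid D\big]-\sum_iq_i\Big(z^i_kf(x_i)+(1-z^i_k)\,\E\big[f(X^{t_k,x_i}_\tau)\mid D_i\big]\Big)\right|\leq L\epsilon.
\end{equation}
If $z^i_k<1$, then $\P[D_i]>0$ and $\tau\sim P_k(z^i)$ given $D_i$. Thus $(\tau,D_i)$ is admissible for $\overline{v}_{k+1}(x_i,P_k(z^i))$. As $\overline{v}_{k+1}=v_{k+1}$, the $i$th term of the sum is at most $q_i\,g_k(x_i,z^i)$. Hence
\[
\overline{v}_k(x,y)\leq V^\epsilon_k(x,y)+L\epsilon.
\]

\medskip\noindent\textit{Step 2:} Conversely, let $(z^i)$ be an allocation of $y$ and let $\eta>0$. For each $i$ with $z^i_k<1$, we make two choices. Since $\xi_k$ is atomless, there is an event $B_i\subset A_i$ in $\sigma(\xi_k)$ with $\P[B_i]=q_i(1-z^i_k)$. Since $\underline{v}_{k+1}=v_{k+1}$, there is $\tau_i\in\mathcal{S}_{k+1}$ with
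\[
\tau_i\sim P_k(z^i),\qquad \E\big[f(X^{t_k,x_i}_{\tau_i})\big]\geq v_{k+1}(x_i,P_k(z^i))-\eta.
\]
Set $\tau:=\tau_i$ on each $B_i$ and $\tau:=t_k$ elsewhere. Then $\tau\in\mathcal{S}_k$. The pair $(\tau_i,X^{t_k,x_i}_{\tau_i})$ is a function of $\xi_{k+1},\ldots,\xi_r$, so it is independent of $B_i$. Consequently $\tau\sim z^i$ given $A_i$, and therefore $\tau\sim y$. Now \eqref{Eqn:Split} applies with $D=\Omega$ and $D_i=B_i$. By the same independence, its $i$th term is at least $q_i(g_k(x_i,z^i)-\eta)$. Since $(z^i)$ and $\eta$ were arbitrary,
\[
\underline{v}_k(x,y)\geq V^\epsilon_k(x,y)-L\epsilon.
\]

\medskip\noindent\textit{Step 3:} We have shown that $V^\epsilon_k-L\epsilon\leq\underline{v}_k\leq v_k\leq\overline{v}_k\leq V^\epsilon_k+L\epsilon$. This is the stated estimate, and letting $\epsilon\to0$ completes the induction.
\end{proof}

\begin{prop}\label{Prop:Concavity}
For every $k<r$ and $x\in\R$, the functions $g_k(x,\cdot)$ and $v_k(x,\cdot)$ are concave.
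\end{prop}

\begin{proof}
Suppose that $v_{k+1}$ is concave in $y$, as is the case for $k+1=r$ because $\Delta_r$ is a point. Let $y=\lambda y'+(1-\lambda)y''$ in $\Delta_k$ with $0<\lambda<1$. If $y=e_k$, then $y'=y''=e_k$. Otherwise
\[
P_k(y)=\frac{\lambda(1-y'_k)}{1-y_k}\,P_k(y')+\frac{(1-\lambda)(1-y''_k)}{1-y_k}\,P_k(y'')
\]
is a convex combination. Applying the concavity of $v_{k+1}$ and multiplying by $1-y_k$ shows that $g_k$ is concave in $y$. A convex combination of allocations of $y'$ and $y''$ is an allocation of the same combination of $y'$ and $y''$. So $V^\epsilon_k$ is concave in $y$, and by Lemma~\ref{Lem:DPP} so is $v_k=\lim_{\epsilon\to0}V^\epsilon_k$. The claim follows by backward induction.
\end{proof}

\subsection{Passage to the control problem}

Concavity supplies all the regularity in $y$ that we need.

\begin{lem}\label{Lem:Jensen}
For every $k<r$, the function $g_k$ is Borel. Moreover, $\E[g_k(x,Z)]\leq g_k(x,\E[Z])$ for each $x\in\R$ and each $\Delta_k$-valued random variable $Z$ on any probability space.
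\end{lem}

\begin{proof}
This is a standard consequence of Proposition~\ref{Prop:Concavity} and \eqref{Eqn:Bounds}; see Appendix~\ref{Appendix:Jensen}.
\end{proof}

We also use It\^o's representation theorem \cite[Proposition~V.3.2]{RY}. It states that if $B$ is a Brownian motion and $Z$ is square-integrable and $\sigma(B_s:s\leq T)$-measurable, then $Z=\E[Z]+\int_0^T\beta_s\,dB_s$ for a square-integrable process $\beta$ that is predictable in the augmented filtration of $B$.

\begin{lem}[Averaging]\label{Lem:Averaging}
For every $k<r$ and $\epsilon>0$, we have $|U_k-V^\epsilon_k|\leq L\epsilon$ on $\R\times\Delta_k$.
\end{lem}

\begin{proof}
Fix $(x,y)$. For any $\Delta_k$-valued random variable $Z$, the Lipschitz bound in \eqref{Eqn:Bounds} gives
\begin{equation}\label{Eqn:Round}
\left|\,\E\big[g_k(X^{t_{k-1},x}_{t_k},Z)\big]-\sum_iq_i\,\E\big[g_k(x_i,Z)\mid A_i\big]\right|\leq L\epsilon.
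\end{equation}

\medskip\noindent\textit{Step 1:} Let $\alpha$ be admissible in \eqref{Eqn:Control} and put $Z:=Y^{t_{k-1},y,\alpha}_{t_k}$. Then $\E[Z]=y$, so the vectors $z^i:=\E[Z\mid A_i]$ form an allocation of $y$. Lemma~\ref{Lem:Jensen}, applied under $\P[\,\cdot\mid A_i]$, gives $\E[g_k(x_i,Z)\mid A_i]\leq g_k(x_i,z^i)$. By \eqref{Eqn:Round}, $U_k(x,y)\leq V^\epsilon_k(x,y)+L\epsilon$.

\medskip\noindent\textit{Step 2:} Let $(z^i)$ be an allocation of $y$ and put $Z:=\sum_iz^i1_{A_i}$. This is a bounded function of $\xi_k$ with mean $y$. Apply It\^o's representation theorem to each coordinate of $Z$ and the Brownian motion $(W_{t_{k-1}+s}-W_{t_{k-1}})_{s\geq0}$. We obtain a control $\alpha$, vanishing outside $[t_{k-1},t_k]$, with $Y^{t_{k-1},y,\alpha}_{t_k}=Z$. It depends only on the increments of $W$ after $t_{k-1}$, so $\alpha\in\mathcal{A}_{t_{k-1}}$. For $u\geq t_{k-1}$ we have $Y^{t_{k-1},y,\alpha}_u=\E[Z\mid\mathcal{F}_u]\in\Delta_k$ almost surely, and by path continuity this holds for all such $u$ simultaneously. Thus $\alpha$ is admissible. The sum in \eqref{Eqn:Round} equals $\sum_iq_i\,g_k(x_i,z^i)$, so $U_k(x,y)\geq V^\epsilon_k(x,y)-L\epsilon$.
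\end{proof}

The two comparisons now give the theorem.

\begin{thm}[{Bayraktar and Miller \cite[Theorem~1]{BM}}]\label{Thm:Main}
Let $f$ be Lipschitz and $0=t_0<t_1<\cdots<t_r$. Then $v_r(x,e_r)=\E[f(X^{t_{r-1},x}_{t_r})]$ for all $x\in\R$. For every $k\in\{1,\ldots,r-1\}$ and $(x,y)\in\R\times\Delta_k$,
\[
\begin{array}{rcl}
v_k(x,y)= & \sup\limits_{\alpha\in\mathcal{A}_{t_{k-1}}} & \E\left[Y^{(k)}_{t_k}f(X_{t_k})+\big(1-Y^{(k)}_{t_k}\big)\,v_{k+1}\big(X_{t_k},P_k(Y_{t_k})\big)\right]\\[2mm]
& \text{s.t.} & Y_u\in\Delta_k\text{ for all }u\geq t_{k-1}\text{, almost surely,}
\end{array}
\]
where $X=X^{t_{k-1},x}$, $Y=Y^{t_{k-1},y,\alpha}$, and $Y^{(k)}$ is the $k$th coordinate of $Y$. Finally, $v^\star=v_1(x_0,p)$.
\end{thm}

\begin{proof}
The formula for $v_r$ holds because $\tau\sim e_r$ forces $\tau=t_r$ almost surely. The formula for $v^\star$ holds because $\mathcal{F}_0$ is trivial, so that $\mathcal{T}_0=\mathcal{T}$. For $k<r$, the supremum displayed is $U_k(x,y)$, and Lemmas~\ref{Lem:DPP} and~\ref{Lem:Averaging} give $|v_k-U_k|\leq2L\epsilon$ for every $\epsilon>0$.
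\end{proof}

\begin{remark}
The same argument yields \cite[Lemma~3]{BM}, in which the controls must also satisfy $Y^{(k)}_{t_k}\in\{0,1\}$. In Step~2 of Lemma~\ref{Lem:Averaging}, take instead $Z:=P_k(z^i)$ on the events $B_i$ from the proof of Lemma~\ref{Lem:DPP}, and $Z:=e_k$ elsewhere. Then $Z$ is a function of $\xi_k$ whose $k$th coordinate is $0$ or $1$, and we still have $\E[Z\mid A_i]=z^i$ and $\E[g_k(x_i,Z)\mid A_i]=g_k(x_i,z^i)$.
\end{remark}

\section{Application to Other Filtrations}\label{Section:Application}

Lemma~\ref{Lem:DPP} also shows that the value is not increased by external randomization, and is not decreased by observing the path only at the times $t_1,\ldots,t_r$. The first of these facts was noted in the preprint of \cite{K}, by combining its results with those of \cite{BM}.

\begin{cor}
Let $f$ be Lipschitz and $p\in\Delta_1$. Let $B$ be a standard Brownian motion with respect to a filtration $\mathbb{G}$ on any probability space. Then $v^\star$ is the supremum of $\E[f(x_0+B_\tau)]$ over the $\mathbb{G}$-stopping times $\tau\sim p$. It is also the supremum over those for which $\{\tau=t_\ell\}\in\sigma(B_{t_1},\ldots,B_{t_\ell})$ for every $\ell$.
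\end{cor}

\begin{proof}
The proof of Lemma~\ref{Lem:DPP} uses the filtration only through two facts: $W$ is adapted, and its increments after time $t$ are independent of $\mathcal{F}_t$. It therefore applies to $(B,\mathbb{G})$. Both suprema lie between the resulting values $\underline{v}_1(x_0,p)$ and $\overline{v}_1(x_0,p)$, which coincide. The lower value depends only on the joint law of the increments $\xi_1,\ldots,\xi_r$, so it is the same as for $(W,\mathbb{F})$, namely $v^\star$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{Lem:Jensen}}\label{Appendix:Jensen}

A finite concave function on a convex subset of $\R^r$ is continuous on the relative interior of that set. At each point of the relative interior it is also touched from above by an affine function \cite[Theorems~10.1 and~23.4]{R}. We apply these facts to the faces of the simplex.

\begin{proof}
For nonempty $J\subset\{k,\ldots,r\}$, let $F_J$ be the set of $y\in\Delta_k$ whose positive coordinates are exactly those in $J$. These finitely many Borel sets partition $\Delta_k$, and each is the relative interior of its closure $\overline{F}_J$. By Proposition~\ref{Prop:Concavity}, $g_k(x,\cdot)$ is continuous on $F_J$. By \eqref{Eqn:Bounds}, $g_k$ is then jointly continuous on $\R\times F_J$. Hence $g_k$ is Borel.

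Now choose $J$ with $\E[Z]\in F_J$. The coordinates of $Z$ outside $J$ are nonnegative with mean zero, so $Z\in\overline{F}_J$ almost surely. Let $a$ be an affine function with $a\geq g_k(x,\cdot)$ on $\overline{F}_J$ and equality at $\E[Z]$. Then
\[
\E[g_k(x,Z)]\leq\E[a(Z)]=a(\E[Z])=g_k(x,\E[Z]).\qedhere
\]
\end{proof}

\end{document}
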